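# Sharp locality threshold for constraint-preserving mixers in the quantum alternating operator ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many qubits the terms of a mixer must act on for the quantum alternating operator ansatz (QAOA$^+$) to connect all feasible solutions of a typical system of linear constraints. For $N$ variables and a fixed number $t$ of equality constraints with random integer coefficients of size up to $R$, where $R^t\ge N$, we prove that $r$-local mixers have a sharp threshold at $R^t=c_{r,t}N^{r-1}/\ln N$. The constant is explicit for every $r\ge3$. Below the threshold, $O(N)$ terms connect the entire feasible set for every right-hand side away from the extremes, which gives QAOA$^+$ a convergence guarantee. The uniform superposition of feasible states is then the unique feasible ground state of an $r$-local Hamiltonian with an inverse-polynomial gap. Above the threshold, no $r$-local mixer connects the feasible set. In particular, three-qubit merge operators handle a typical single constraint with coefficients up to $(1-o(1))N^2/(2\ln N)$.

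## I. Introduction

The quantum approximate optimization algorithm [1] and its generalization QAOA$^+$ [2] alternate between evolution under a cost operator and evolution under a mixer. For constrained problems, the mixer is chosen to keep the state feasible. Binkowski *et al.* [3] proved convergence at large depth when the terms of the mixer form a "mixing family." The difficult requirement is that these terms connect every pair of feasible solutions.

For linear equality constraints, few-qubit mixing families have been obtained from special structure in the coefficients. The $XY$ mixer handles equal coefficients [4]. Goldstein-Gelb and Lotshaw [5] showed that three-qubit "merge" operators handle one constraint whose coefficients include $1,1,2,3,\ldots$ up to the largest value. They asked which classes of constraints admit explicit circuits, and singled out multiple constraints and less structured coefficients as open.

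General results leave the necessary locality undetermined. Finding constraint-preserving operators is NP-hard [6]. Those of bounded locality can be listed in polynomial time [7], but they need not connect the feasible set. Deciding whether three-bit changes connect two subset-sum solutions is strongly PSPACE-complete [8]. For polynomially bounded coefficients, Binkowski and Flannigan [9] recently used dynamic programming to select polynomially many block exchanges that connect all solutions. That controls the number of terms, whereas our question is how few qubits each term can act on.

The closest mathematical precedent concerns Freiman homomorphisms of random sets. Improving on Fiz Pontiveros [10], Conlon and Gowers [11] found, up to a constant factor, the density at which the four-term relations in a random subset of an abelian group force every such homomorphism to be affine. Their obstruction is an element lying in no relation, and so is ours. Their theorem concerns the lattice generated by short relations. Connectivity is a stronger requirement, familiar from Markov bases [12], because a relation can be applied to a bitstring only when all the bits involved have the right values.

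Here we find the exact threshold for random constraints, for every fixed locality $r\ge 3$ and every fixed number of constraints. We also prove an inverse-polynomial spectral gap all the way up to the threshold.

## II. Combinatorial optimization with constraint-preserving mixers

This section fixes notation and recalls the convergence guarantee. The new results are in Sec. III.

### A. Linear constraints

We minimize an arbitrary objective $\mathcal C(z)$ over strings $z\in\{0,1\}^N$ subject to
$$\sum_i z_is_i=b,$$
where $b\in\mathbb Z^t$ and the *columns* $s_i\in\mathbb Z^t$ have entries of absolute value at most $R$. The feasible strings span a subspace $\mathcal S^{(b)}$. Flipping bit $i$ changes the left side by $d_i(z)=(1-2z_i)s_i$.

**Definition II.1 (Interior).** Let $I$ be a set of $n$ variables, by default all of them. An integer vector $b$ is *$\delta$-interior* for $I$ if the Euclidean ball of radius $\delta nR$ about $b$ lies in $\{\sum_{i\in I}y_is_i:0\le y_i\le1\}$. A string $z$ is $\delta$-interior on $I$ if $\sum_{i\in I}z_is_i$ is. Equivalently,
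$$\sum_{i\in I}\big(\theta\cdot d_i(z)\big)_+\ge\delta nR\quad\text{for all unit vectors }\theta. \tag{1}$$

For one constraint with positive coefficients, this says $\delta NR\le b\le\sum_is_i-\delta NR$.

### B. Mixing families and the convergence guarantee

A *move* is a nonzero $u\in\{0,\pm1\}^N$ with $\sum_iu_is_i=0$. Its size $|u|$ is its number of nonzero entries, and it is *even* or *odd* according to its size. It defines the $|u|$-qubit operator
$$M_u=\sum_z\big(|z+u\rangle\langle z|+|z\rangle\langle z+u|\big),$$
where the sum runs over $z$ for which $z$ and $z+u$ are both strings. Let $\mathcal F_r=\{-M_u:|u|\le r\}$. This family can be listed by checking $O(N^r)$ candidates. A qubit is *idle* if it belongs to no move of size at most $r$.

**Definition II.2 (Mixing family [3, 5]).** A set of Hamiltonians is a mixing family if:

- (a) each preserves $\mathcal S^{(b)}$;
- (b) each has nonpositive entries on $\mathcal S^{(b)}$;
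- (c) the graph of their nonzero entries on feasible strings is connected.

Given a mixing family and one feasible string, the three-Hamiltonian ansatz of Ref. [5] prepares an optimal solution with probability tending to one as the number of layers grows, for suitable angles. Every subset of $\mathcal F_r$ satisfies (a) and (b).

We quantify (c) using the Laplacian $L_{\mathcal F}=\sum_{-M_u\in\mathcal F}(M_u^2-M_u)$, which differs from the mixer by diagonal $r$-local terms. For real $f$,
$$\langle f|M_u^2-M_u|f\rangle=\mathcal E_u(f):=\sum_z\big(f(z+u)-f(z)\big)^2 .$$
The kernel of $L_{\mathcal F}$ is therefore spanned by the uniform superpositions over connected components.

## III. Quantum optimization with random linear constraints

### A. Mixing operators

Let the columns be independent and uniform in $B_R=\{\pm1,\ldots,\pm R\}^t$. For $t=1$, complementing the bits with negative coefficients makes this equivalent to uniform coefficients in $\{1,\ldots,R\}$. We write "whp" for "with probability tending to one as $N\to\infty$."

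Let $h$ be the density of a sum of $r-1$ independent uniform variables on $[-1,1]$, and put
$$\lambda=c_{r,t}\frac{N^{r-1}}{R^t},\qquad c_{r,t}=\frac{2^{r-1}h(1)^t}{(r-1)!}. \tag{2}$$
Asymptotically, $\lambda$ is the expected number of operators in $\mathcal F_r$ acting on a qubit whose column is at a corner of $B_R$.

**Theorem III.1.** Fix $r\ge3$, $t\ge1$, $\alpha\ge1$ and $\delta,\varepsilon>0$, and let $N\le R^t\le N^\alpha$. There is a constant $C=C(r,t,\alpha,\delta)$ such that whp the following hold simultaneously for all $\delta$-interior $b$.

1. If $\lambda\le(1-\varepsilon)\ln N$, some qubit is idle, and no set of operators acting on at most $r$ qubits each is a mixing family.
2. If $\lambda\ge(1+\varepsilon)\ln N$, no qubit is idle, and $\mathcal F_r$ is a mixing family.
3. If $\lambda\ge\frac23\ln N$, there is a set $\mathcal F_{\rm lin}\subseteq\mathcal F_r$ of at most $CN$ operators, independent of $b$, with the following property. For every $\mathcal F$ with $\mathcal F_{\rm lin}\subseteq\mathcal F\subseteq\mathcal F_r$, two feasible strings are connected if and only if they agree on the idle qubits. Moreover, every nonzero eigenvalue of $L_{\mathcal F}$ on $\mathcal S^{(b)}$ is at least $N^{-C}$.

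*Proof.* The full proof occupies Appendices A–E. We outline the main part, which is part 3.

Near the threshold there are only $O(N\ln N)$ moves of size at most $r$. Moves of a large constant size are abundant (Appendix A), and some of them can be carried out as chains of short moves through helper qubits. This supplies $Kn$ essentially independent long moves on a set of $n$ variables, where $K$ is a large constant and $n/N$ is a small one (Appendix C). Matrix concentration, as in proofs of the Alon–Roichman theorem [13], shows that these approximate the average over all long moves. The error is a small constant, however, which is far larger than the gap we want to detect.

Appendix B removes this difficulty. A mean-zero function on the feasible set that is almost unchanged by an expanding set of moves has almost no Fourier weight of low degree. On such functions the long moves have a *constant* gap, which survives the sampling error. The proof follows the mean Fourier degree under the noise semigroup, in analogy with the frequency-function method for unique continuation [14].

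This gives a gap on a small set of variables. Appendix D attaches every non-idle qubit to that set and locates the threshold for idle qubits. Appendix E treats strings that are nearly extreme on the small set and combines the estimates. ∎

**Corollary III.2.** Suppose $R^t\ge N$ and $R^t=\Theta(N^a)$ for a fixed $a\ge1$. Then whp, for every $\delta$-interior $b$, the least locality of a mixing family is exactly $\lfloor a\rfloor+2$.

*Proof.* We have $\lambda=\Theta(N^{r-1-a})$. This grows polynomially for $r=\lfloor a\rfloor+2$ and is bounded for $r=\lfloor a\rfloor+1$. If the latter value is $2$, a qubit is idle whenever its column is unique up to sign. A positive fraction of columns are unique in expectation, and hence whp by the bounded differences inequality. ∎

### B. Initial states

Whp every $\delta$-interior $b$ is feasible, and a feasible string can be found in polynomial time. Take a vertex of $\{y\in[0,1]^N:\sum_i y_is_i=b\}$ and round its at most $t$ fractional coordinates. The resulting string is $\delta/2$-interior and misses $b$ by $O(R)$. By Lemmas A.1 and A.3, a bounded number of flips corrects the error, and exhaustive search finds them.

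Thus, when $\lambda\ge(1+\varepsilon)\ln N$, both ingredients of the convergence guarantee can be constructed in polynomial time.

## IV. Case study: three-qubit merges

Take $t=1$, $r=3$ and positive coefficients. The moves are the swaps $s_i=s_j$ and the merges $s_i+s_j=s_l$, so $\mathcal F_3$ is the family $\mathcal F_{3\text{-max}}$ of Ref. [5]. The sequential condition there forces $R<N$. Theorem III.1 shows that the same operators work up to $R\approx N^2/(2\ln N)$. At that point only a vanishing fraction of $1,\ldots,R$ occur as coefficients, and the smallest coefficient is of order $N/\ln N$.

The helper mechanism is visible in the constraint
$$3z_1+8z_2+5z_3+6z_4+11z_5=b.$$
Suppose we want to exchange $\{3,8\}$ for $\{5,6\}$. If $z_5=0$, we merge $3$ and $8$ into $11$ and then split it. If $z_5=1$, we split first and merge second. The helper $z_5$ is restored in both cases. Other thresholds follow from Eq. (2):

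| locality $r$ | threshold for $R^t$ |
|---|---|
| 3 | $2\,(1/4)^t\,N^2/\ln N$ |
| 4 | $\frac43\,(1/4)^t\,N^3/\ln N$ |
| 5 | $\frac23\,(23/96)^t\,N^4/\ln N$ |

## V. Conclusions

For typical linear constraints with polynomially bounded coefficients and interior right-hand side, a local mixer connects the feasible set as soon as it acts on every qubit. Linearly many terms suffice, which is optimal up to a constant factor. The gap also shows that the corresponding lazy random walk samples feasible strings in polynomial time.

The gap concerns the mixer in Laplacian form. It does not bound the gap along an adiabatic path or the depth needed for a given objective. We have not optimized its exponent, and we prove only the existence of $\mathcal F_{\rm lin}$, whereas $\mathcal F_r$ is explicit. Right-hand sides near the extremes and growing numbers of constraints remain open.

## References

1. E. Farhi, J. Goldstone and S. Gutmann, arXiv:1411.4028.
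2. S. Hadfield *et al.*, Algorithms **12**, 34 (2019).
3. L. Binkowski, G. Koßmann, T. Ziegler and R. Schwonnek, arXiv:2302.04968.
4. Z. Wang, N. C. Rubin, J. M. Dominy and E. G. Rieffel, Phys. Rev. A **101**, 012320 (2020).
5. B. Goldstein-Gelb and P. C. Lotshaw, arXiv:2409.18829.
6. H. Leipold and F. M. Spedalieri, arXiv:2006.12028.
7. H. Leipold, F. M. Spedalieri, S. Hadfield and E. Rieffel, arXiv:2407.01975.
8. J. Cardinal, E. D. Demaine, D. Eppstein, R. A. Hearn and A. Winslow, arXiv:1805.04055.
9. L. Binkowski and S. Flannigan, arXiv:2611.17537.
10. G. Fiz Pontiveros, arXiv:1004.3709.
11. D. Conlon and W. T. Gowers, arXiv:1603.01734.
12. P. Diaconis and B. Sturmfels, Ann. Statist. **26**, 363 (1998).
13. N. Alon and Y. Roichman, Random Struct. Algorithms **5**, 271 (1994).
14. N. Garofalo and F.-H. Lin, Indiana Univ. Math. J. **35**, 245 (1986).
15. V. S. Grinberg and S. V. Sevast'yanov, Funct. Anal. Appl. **14**, 125 (1980).
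16. Y. Bilu and N. Linial, Combinatorica **26**, 495 (2006).
17. J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).
18. N. Alon and J. H. Spencer, *The Probabilistic Method*, 3rd ed. (Wiley, 2008).

## Appendix A: Sums of random columns

Throughout, $Q=R^t$ and $N$ is large. The letters $c,C$ denote positive constants that may change from line to line. In Appendices A and B, strings and moves are supported on a set $I$ of $n=\Theta(N)$ variables, and constants do not depend on the ratio $n/N$. Integrals are normalized averages over $[-\pi,\pi]^t$.

Fix an even integer $\ell_0>3\alpha$ and let $\varphi_I(\theta)=n^{-1}\sum_{i\in I}\cos(\theta\cdot s_i)$. Call $I$ *regular* if, for constants depending only on $t$ and $\alpha$:

- (R1) $\int\varphi_I^{\ell_0}\le C/Q$;
- (R2) $n^{-1}\sum_i(\theta\cdot s_i)^2\ge cR^2|\theta|^2$ for all $\theta$;
- (R3) the variance of $\cos(\theta\cdot s_i)$ over $i\in I$ is at least $c$ for all $\theta\in[-\pi,\pi]^t$ with $|\theta|\ge1/(tR)$.

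**Lemma A.1.** Suppose the columns of $I$ are independent and uniform in $B_R$, or in $B_{\lfloor R/t\rfloor}$. Then whp every subset of at least $(1-c)n$ variables is regular.

*Proof.* Let $\varphi$ be the characteristic function of one column. Hoeffding's inequality on a polynomial-size net gives $\sup|\varphi_I-\varphi|\le n^{-1/3}$ whp. Since $\int\varphi^2\le C/Q$ and $n^{-\ell_0/3}=o(1/Q)$, (R1) follows. The law of large numbers gives (R2).

The variance in (R3) is $\frac12+\frac12\varphi(2\theta)-\varphi(\theta)^2+o(1)$. If $R\theta$ converges to a nonzero limit, this converges to the positive variance of a nonconstant cosine on a cube. If $R|\theta|\to\infty$, then $\varphi(\theta)\to0$, while $\varphi\ge-\frac12$ everywhere by the formula for the Dirichlet kernel. Passing to subsequences proves (R3).

Finally, the integral in (R1) is a normalized count of zero-sum sequences, so deleting $cn$ variables increases it by at most a constant factor. The other two conditions survive for small $c$. ∎

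**Lemma A.2.** Let $I$ be regular and $\kappa>0$. Let $X_1,X_2,\ldots$ be independent copies of a mean-zero step $\pm s_i$, in which each index $i$ has probability between $\kappa/n$ and $1/(\kappa n)$. There are $c,C$ and $\ell_1\ge\ell_0+3$, depending only on $\kappa,t,\alpha$, such that for $x\in\mathbb Z^t$,
$$\Pr(X_1+\dots+X_\ell=x)\ \begin{cases}\le C/Q&\text{if }\ell\ge\ell_0,\\ \ge c\,\ell^{-t/2}/Q&\text{if }\ell\ge\ell_1,\ |x|\le R\sqrt\ell.\end{cases}$$
For fixed $\ell\ge\ell_1$, sequences that repeat an index or meet a given bounded set contribute $O(1/(nQ))$.

*Proof.* Let $\psi$ be the characteristic function of a step. For $|\theta|\le1/(tR)$, (R2) gives
$$1-|\psi|^2=\mathbb E[1-\cos\theta\cdot(X_1-X_2)]\ge cR^2|\theta|^2.$$
For other $\theta$, put $\xi=\arg\psi$. Then (R3) gives
$$2(1-|\psi|)=\mathbb E|e^{i\theta\cdot X_1}-e^{i\xi}|^2\ge\mathbb E(\cos\theta\cdot X_1-\cos\xi)^2\ge c.$$
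Also, $\int|\psi|^{\ell_0}$ is the probability that two independent sums of $\ell_0/2$ steps agree. It is at most $C/Q$ by (R1). Fourier inversion now gives the upper bound.

For the lower bound, the region $|\theta|>1/(tR)$ contributes $O(e^{-c\ell}/Q)$. On the rest, substitute $\theta=\theta'/(R\sqrt\ell)$. Then $|\psi|^\ell\le e^{-c|\theta'|^2}$. By Taylor expansion, $\psi^\ell$ approaches the characteristic function of a Gaussian with the covariance of $X_1/R$, uniformly on compact sets and over the step laws. This covariance has eigenvalues in $[c,t]$. Hence $Q\ell^{t/2}$ times the probability equals the Gaussian density at $x/(R\sqrt\ell)$, up to an error vanishing as $\ell\to\infty$.

For the last claim, condition on the one or two offending steps and apply the upper bound to the others. ∎

Let $b$ be $\delta$-interior. The function $\sum_i\ln(1+e^{\theta\cdot s_i})-\theta\cdot b$ is at least $\delta nR|\theta|$ and equals $n\ln2$ at zero. It therefore has a minimizer $\theta_0$ with $|\theta_0|\le1/(\delta R)$. The numbers $p_i=1/(1+e^{-\theta_0\cdot s_i})$ satisfy
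$$\sum_ip_is_i=b,\qquad\kappa\le p_i\le1-\kappa,$$
with $\kappa=\kappa(\delta,t)>0$. The product measure $\mu$ with means $p_i$ gives every feasible string the same mass $\mu_b$.

For feasible $z$, define the *walk at $z$* to take the step $d_i(z)$ with probability proportional to $|z_i-p_i|$. Its mean is proportional to $\sum_i(p_i-z_i)s_i=0$, so Lemma A.2 applies and gives the following.

**Lemma A.3.** Let $I$ be regular, let $z$ be $\delta$-interior, and let $x\in\mathbb Z^t$. Fix $\ell\ge\ell_1$ with $|x|\le R\sqrt\ell$. Then $\sum_i z_is_i$ can be changed by $x$ by flipping exactly $\ell$ bits, avoiding any given bounded set.

The *symmetric walk* uses a uniform index and a uniform sign. Call $\ell$ *admissible* if $\ell\equiv2\pmod{2(r-2)}$ and $\ell\ge\ell_1+r$, with $\ell_1$ taken for this walk. Let $U_\ell(I)$ be the set of moves of size $\ell$ in $I$. By Lemma A.2, for fixed admissible $\ell$ it has $\Theta(n^\ell/Q)$ members. A uniform member contains a given variable with probability $O(1/n)$, and a given pair with probability $O(1/n^2)$.

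For $g\in\mathbb R^I$, let $\operatorname{dist}(g)$ be the distance from $g$ to the row space $\{(\theta\cdot s_i)_{i\in I}:\theta\in\mathbb R^t\}$.

**Lemma A.4.** There are $c_*>0$ and an admissible $\ell_*$ such that, for regular $I$ and uniform $u\in U_{\ell_*}(I)$,
$$n\,\mathbb E(u\cdot g)^2\ge c_*\operatorname{dist}(g)^2\quad\text{for all }g.$$

*Proof.* We may assume that $g$ is orthogonal to the row space and $|g|^2=n$. For $\ell$ steps of the symmetric walk, with indices $i_j$ and signs $\epsilon_j$, expand
$$\mathbb E\Big[\Big(\sum_j\epsilon_jg_{i_j}\Big)^2;\ \sum_j\epsilon_js_{i_j}=0\Big].$$
The diagonal terms total at least $c\ell^{1-t/2}/Q$. Each other term equals $-\int\tilde g^2\varphi_I^{\ell-2}$, where $\tilde g(\theta)=n^{-1}\sum_ig_i\sin(\theta\cdot s_i)$. Orthogonality cancels the linear part of the sine, so $|\tilde g|\le\min(1,C(R|\theta|)^3)$. By the estimates in the proof of Lemma A.2, these terms total $O(\ell^{-1-t/2}/Q)$.

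Fix $\ell=\ell_*$ large enough that the diagonal terms dominate. Sequences with a repeated index contribute $O(1/(nQ))$, by conditioning on at most three steps. Dividing by the probability of a zero sum with distinct indices proves the claim. ∎

## Appendix B: A criterion for a spectral gap

Call weights $w_u\ge0$ on $U_{\ell_*}(I)$, of total at most $2n$, *$(\gamma,\eta)$-expanding* if:

- (W1) $\sum_uw_u(u\cdot g)^2\ge c_*\operatorname{dist}(g)^2-\gamma|g|^2$ for all $g$;
- (W2) $e(W)\le\gamma|W|$ whenever $|W|\le\eta n$, where $e(W)$ is the total weight of moves with at least two variables in $W$.

In the next two lemmas, $I$ is regular and $b$ is $\delta$-interior. The set $\Omega$ consists of the feasible strings with a given Hamming-weight parity. The real function $G$ is supported on $\Omega$ and has sum zero.

Norms are taken in $L^2(\mu)$. Put $\sigma_i=\sqrt{p_i(1-p_i)}$ and $\chi_i=(z_i-p_i)/\sigma_i$. The products $\chi_W=\prod_{i\in W}\chi_i$ form an orthonormal basis. Let $\Pi$ project onto those with $|W|\le\eta n/2$.

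**Lemma B.1.** There is $\gamma=\gamma(\delta)>0$ such that, for each $\eta\in(0,\gamma]$, there is $C$ for which all $(\gamma,\eta)$-expanding weights satisfy
$$\|\Pi G\|^2\le n^C\mathcal E_w+n^{-\alpha-1}\|G\|^2,\qquad\text{where }\mathcal E_w=\mu_b\sum_uw_u\mathcal E_u(G).$$

*Proof.* Let $\partial_i\chi_W=\chi_{W\setminus i}$ for $i\in W$, and $\partial_i\chi_W=0$ otherwise. Put $\mathcal N_i=\partial_i^\dagger\partial_i$ and $\mathcal N=\sum_i\mathcal N_i$. For $\tau>0$, write $F=e^{-\tau\mathcal N}G$ and $\langle O\rangle=\langle F,OF\rangle$.

*Directions along the constraints.* Let $\mathcal R=\{(\sigma_i\,\theta\cdot s_i)_i:\theta\in\mathbb R^t\}$, and let $v\in\mathcal R$ be a unit vector. By (R2), $|v_i|\le C/\sqrt n$. Multiplication by $\chi_i$ is the operator $\partial_i+\partial_i^\dagger+\beta_i\mathcal N_i$, with $\beta_i=(1-2p_i)/\sigma_i$.

Set $a=\sum_iv_i\partial_i$ and $\Lambda=\sum_iv_i\beta_i\mathcal N_i$. The function $\sum_iv_i\chi_i$ vanishes on feasible strings, so $(a+a^\dagger+\Lambda)G=0$. Applying $e^{-\tau\mathcal N}$ gives
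$$(e^\tau a+e^{-\tau}a^\dagger+\Lambda)F=0.$$
Taking the inner product with $(e^\tau a-e^{-\tau}a^\dagger)F$ yields
$$e^{2\tau}\|aF\|^2-e^{-2\tau}\|a^\dagger F\|^2=-\tfrac12\cosh\tau\,\big\langle[a^\dagger-a,\Lambda]\big\rangle-\sinh\tau\,\big\langle(a+a^\dagger)F,\Lambda F\big\rangle .$$
Operators on different variables commute. Hence $[a,a^\dagger]\le1$ and $\|[a^\dagger-a,\Lambda]\|\le C\sum_iv_i^2=C$. Therefore
$$2\sinh(2\tau)\|aF\|^2\le C\cosh\tau\,\|F\|^2+\sinh\tau\,(2\|aF\|+\|F\|)\|\Lambda F\|.$$
Dividing by $4\sinh\tau\cosh\tau$ gives $\|aF\|^2\le C\|F\|^2/\tau+C\|\Lambda F\|^2$. Let $\mathcal N_{\mathcal R}$ be the sum of $a^\dagger a$ over an orthonormal basis of $\mathcal R$. Then, for all $\tau>0$,
$$\langle\mathcal N_{\mathcal R}\rangle\le\frac{C_1}{\tau}\|F\|^2+\frac Cn\langle\mathcal N^2\rangle, \tag{B1}$$
where $C_1$ does not depend on $\gamma$ or $\eta$. From now on, $\tau\le\tau_1:=4C_1$.

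*The other directions.* For a move $u$, expand $G=\sum_{T\subseteq\operatorname{supp}u}\chi_TG_T$, where each $G_T$ depends on the remaining variables. Expand $F$ likewise. The change of $G$ across $u$ is
$$\Delta_uG=\sum_{T\ne\emptyset}c_TG_T,\qquad c_{\{i\}}=u_i/\sigma_i,\quad|c_T|\le C,$$
and $\|\Delta_uG\|^2\le C\mu_b\mathcal E_u(G)$. Since $\sum_Tc_Te^{\tau|T|}F_T=e^{-\tau\mathcal N}\Delta_uG$, we obtain
$$\Big\|\sum_iu_i\sigma_i^{-1}\partial_iF\Big\|^2\le C\mu_b\mathcal E_u(G)+C\sum_{|T|\ge2}\|F_T\|^2 .$$
Multiply by $w_u$ and sum over $u$. The last term becomes $C\sum_W\hat F(W)^2e(W)$, where $\hat F(W)=\langle F,\chi_W\rangle$. On the left, apply (W1) pointwise to $g_i=\sigma_i^{-1}\partial_iF$. The mean of $\operatorname{dist}(g)^2$ is at least $\langle\mathcal N\rangle-\langle\mathcal N_{\mathcal R}\rangle$. Using (W2), and $e(W)\le2n$ for large $W$, we get
$$\langle\mathcal N\rangle-\langle\mathcal N_{\mathcal R}\rangle\le C\gamma\langle\mathcal N\rangle+C\mathcal E_w+Cne^{-2\tau\eta n}\|G\|^2. \tag{B2}$$

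*Integration in $\tau$.* We also have $\langle\mathcal N^2\rangle/n\le\gamma\langle\mathcal N\rangle+ne^{-2\tau\eta n}\|G\|^2$. Choose $\gamma$ small and add (B1) and (B2). For $\tau_0\le\tau\le\tau_1$ this gives
$$\langle\mathcal N\rangle\le\frac{2C_1}{\tau}Z(\tau)+E,\qquad Z(\tau):=\|F\|^2,\quad E:=C\mathcal E_w+Cne^{-2\tau_0\eta n}\|G\|^2.$$
Since $G$ has mean zero, $Z\le\langle\mathcal N\rangle$, so $Z(\tau_1)\le2E$. Since $Z'=-2\langle\mathcal N\rangle$, we have $(\tau^{4C_1}Z)'\ge-2E\tau^{4C_1}$. Thus $Z(\tau_0)\le C\tau_0^{-4C_1}E$.

Take $\tau_0=A\ln n/(\eta n)$. Then
$$\|\Pi G\|^2\le n^AZ(\tau_0)\le Cn^{4C_1}\big(n^A\mathcal E_w+n^{1-A}\|G\|^2\big),$$
and a large constant $A$ completes the proof. ∎

**Lemma B.2.** With $\gamma$ and $\eta$ as above, there are $C$ and an admissible $\ell$ such that all $(\gamma,\eta)$-expanding weights satisfy
$$\sum_zG(z)^2\le n^C\sum_uw_u\mathcal E_u(G)+\frac{CQ}{n^\ell}\sum_{u\in U_\ell(I)}\mathcal E_u(G).$$

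*Proof.* Consider pairs $(z,z')$ with measure $\mu\otimes\mu$, and let $D$ be the set on which they differ. Let $\mathrm{Sw}_i$ swap $z_i$ and $z_i'$. Define the self-adjoint operator $\mathcal T=|D|^{-1}\sum_{i\in D}\mathrm{Sw}_i$ where $|D|\ge\kappa n/2$, and $\mathcal T=0$ elsewhere. For $\tilde G(z,z')=G(z)$,
$$\langle\tilde G,\mathcal T^\ell\tilde G\rangle=\mu_b\sum_{z,y\in\Omega}\mathcal K_\ell(z,y)G(z)G(y).$$
Here $\mathcal K_\ell(z,y)$ is the probability, over $z'\sim\mu$, that $|D|\ge\kappa n/2$ and that $\ell$ independent uniform flips in $D$ turn $z$ into $y$. It is symmetric on $\Omega$.

Each sequence of flips has probability at most $(2/(\kappa n))^\ell$. Comparison with the symmetric walk shows that the row sums of $\mathcal K_{\ell_0}$ on $\Omega$ are at most $C/Q$. It also shows that repeated indices contribute $O(1/(nQ))$ to each row sum of $\mathcal K_\ell$, for fixed admissible $\ell$.

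Given $z$, each $i$ lies in $D$ independently with probability $|z_i-p_i|$. A sequence of distinct flips therefore has $1+o(1)$ times its probability under the walk at $z$. For large even $\ell$, every row sum of $\mathcal K_\ell$ on $\Omega$ is thus at least $c\ell^{-t/2}/Q$.

The orbits of the swaps are cubes $\{0,1\}^D$. On each one, $\mathcal J=\sum_i(1-\mathrm{Sw}_i)/2$ is the usual Fourier degree, and $\mathcal T$ is either $0$ or $1-2\mathcal J/|D|$. Since $\tilde G$ is supported on one parity, its weights in degrees $j$ and $|D|-j$ agree. A single-site calculation gives
$$\langle\tilde G,x^{\mathcal J}\tilde G\rangle=\sum_W\hat G(W)^2\Big(\frac{1+x}2\Big)^{|W|}.$$
Comparing coefficients of $x$ and using a binomial tail bound, the weight of $\tilde G$ on $\mathcal J\le\eta n/8$ is at most $\|\Pi G\|^2+e^{-cn}\|G\|^2$. Consequently
$$\langle\tilde G,\mathcal T^\ell\tilde G\rangle\le2\|\Pi G\|^2+\Big(2e^{-cn}+(1-\eta/4)^{\ell-\ell_0}\frac CQ\Big)\|G\|^2 .$$

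Fix $\ell$ so large that the last coefficient is at most half the lower bound on the row sums. Subtracting gives
$$\frac{\mu_b}2\sum_{z,y\in\Omega}\mathcal K_\ell(z,y)\big(G(z)-G(y)\big)^2\ge\frac cQ\|G\|^2-2\|\Pi G\|^2.$$
Repeated indices contribute $o(\|G\|^2/Q)$ to the left side. The remaining terms correspond to moves in $U_\ell(I)$, each with weight at most $Cn^{-\ell}$. Apply Lemma B.1 and use $Qn^{-\alpha-1}=o(1)$. ∎

**Lemma B.3.** If $I$ is regular and $b$ is $\delta$-interior, every $f$ with sum zero on the feasible strings satisfies
$$\sum_zf(z)^2\le n^C\sum_{|u|\le C}\mathcal E_u(f).$$

*Proof.* Uniform weights of total $n$ satisfy (W1) by Lemma A.4. They satisfy (W2) for small $\eta$, because $e(W)\le C|W|^2/n$. Lemma B.2 therefore bounds the deviation of $f$ from its means $f_0,f_1$ on the two parity classes $\Omega_0,\Omega_1$.

It remains to bound $|\Omega_0|(f_0-f_1)^2$. By Lemma A.3, each $z\in\Omega_0$ is joined to some $y\in\Omega_1$ by an odd move of bounded size. Write
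$$f_0-f_1=(f_0-f(z))+(f(z)-f(y))+(f(y)-f_1),$$
square, and sum over $z$. Each $y$ occurs at most $n^C$ times. ∎

## Appendix C: Building long moves from short ones

Here $\lambda\ge\frac23\ln N$, so $N^{r-1}/Q\to\infty$. We use three published results.

- **Steinitz lemma [15].** Vectors in $\mathbb R^t$ of norm at most $1$ and sum zero can be ordered so that all partial sums have norm at most $t$. This holds for any norm.
- **Bilu–Linial lemma [16].** Let $Y$ be a real symmetric matrix with absolute row sums at most $d$ and diagonal entries of absolute value at most $a\le d$. If $|1_W^{\mathsf T}Y1_{W'}|\le a\sqrt{|W||W'|}$ for all disjoint $W,W'$, then $\|Y\|=O(a(1+\ln(d/a)))$.
- **Matrix Hoeffding inequality [17].** The average of $m$ independent mean-zero symmetric $d\times d$ matrices of norm at most $2$ has norm exceeding $a$ with probability at most $2de^{-a^2m/32}$.

A *chain* is a sequence $v_0,\ldots,v_m$ of moves of size $r$ in which consecutive moves share one *helper* variable, with opposite signs. The supports are otherwise disjoint. The chain *realizes* the move $u=\sum_jv_j$.

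Suppose $z$ and $z+u$ are strings. The value of each helper in $z$ dictates which of its two moves must come first. These requirements orient a path, so they are acyclic. Some order of the $v_j$ therefore leads from $z$ to $z+u$ through strings. For bounded $m$, Cauchy–Schwarz gives
$$\mathcal E_u(f)\le C\sum_j\mathcal E_{v_j}(f). \tag{C1}$$

Fix a small $\rho>0$ and an integer $k\equiv1\pmod{2(r-2)}$ with $k\ge\max(3t,2r,4/\delta)$. Split the variables into two fixed sets of size $\lfloor\rho N\rfloor$ and the remainder $J$. The first set, $H$, supplies helpers. For a small constant $\nu$, let $I$ consist of the first $n=\lfloor\nu N\rfloor$ variables of the second set whose columns lie in $B_{\lfloor R/t\rfloor}$. These exist whp, and their columns are independent and uniform in that box.

A *route* for $x\in B_R$ consists of $k$ signed columns of distinct variables in $I$ that sum to $x$, each within distance $R/k^2$ of $x/k$. A route for $s_i$, together with the term $-s_i$, is a move of even size $k+1$. We call the route realized if this move is.

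**Lemma C.1.** Fix an admissible $\ell$, an integer $K$ and $\omega>0$. Given the columns of $I$, draw at most $Kn$ independent samples of one of two kinds:

- (a) uniform members of $U_\ell(I)$;
- (b) uniform routes for the columns of specified distinct variables of $J$.

If $\nu$ is small enough, the samples can be coupled to the columns of $H$ so that the expected fraction not realized with helpers in $H$ is at most $\omega+o(1)$. In case (b), columns with too few routes are discarded and counted as unrealized. Each sample then uses a given variable of $I$ with probability at most $C/n$, where $C=C(k,t)$.

*Proof.* For fixed $x$, the number of routes has mean at least $cn^k/Q$: choose $k-1$ terms within $R/k^3$ of $x/k$, which determines the last. Its variance is $O(n^{2k-1}/Q^2+n^k/Q)$, because two routes with different supports each have a variable of their own. By Chebyshev's inequality, whp all but $o(Q)$ vectors $x$ have at least $cn^k/Q$ routes. Discard the others.

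Any particular route now has probability at most $Cn^{-k}$, including the randomness of its column in $J$. This proves the last assertion.

*Partial sums.* Write each sample as a zero-sum sequence of signed columns. In case (a), use a Steinitz ordering for the maximum norm. In case (b), put $-s_i$ first. In both cases all partial sums lie in $[-R,R]^t$.

Cut the sequence into $m+1$ blocks of sizes $r-1,r-2,\ldots,r-2,r-1$. Let $x_j$ be the sum of the first $j$ blocks. The sample is realized if $x_1,\ldots,x_m$ are, up to sign, columns of distinct variables in $H$.

Let $P_j$ be the distribution of $j$ steps of the symmetric walk on $I$. Separating the sequences whose indices cancel formally gives
$$\mathbb E\sum_xP_j(x)^2\le C(n^{-j}+1/Q).$$
Outside an event of probability $\omega/2$, we therefore have
$$\sum_xP_{r-1}(x)^2\le C/Q,\qquad\sum_xP_{r-2}(x)^2=o(N/Q). \tag{C2}$$
For the rest of this proof, constants may depend on $\omega$ but not on $\nu$.

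Let $\pi_j$ be the conditional probability of the value taken by $x_j$, given the earlier blocks and, in case (b), given $s_i$. Let $\bar\pi_j$ be its unconditional probability. We claim that
$$Q\pi_j/N\to0\text{ in probability},\qquad Q\bar\pi_j\text{ is bounded in probability}. \tag{C3}$$

Compare with the reference law in which the entries of the first $m$ blocks are independent symmetric steps, except that $s_i$ is uniform in $B_R$. Under that law, (C3) follows from (C2) and Markov's inequality, since convolution does not increase $\sum_xP(x)^2$.

The true law has density $\mathcal D\le CQP_{r-1}(x_m)$ with respect to the reference law. Under the reference law, $x_m$ has point probabilities at most $C/Q$. Hence $\mathbb E_{\rm ref}\mathcal D^2\le C$, and events unlikely under the reference law are unlikely under the true law.

Each true probability in (C3) is the reference probability multiplied by a conditional expectation of $\mathcal D$, or by a ratio of two. Under the true law, any such conditional expectation $\mathcal D'$ satisfies $\Pr(\mathcal D'<a)\le a$ and $\Pr(\mathcal D'>1/a)\le Ca$. This proves (C3).

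*Coupling.* Whp the columns of $H$ contain a Poisson sample of mean size $|H|/2$. In that sample, each pair $\{\pm x\}\subseteq B_R$ is present independently with probability $q=\Theta(N/Q)$.

Generate our samples one after another, block by block, drawing $s_i$ first in case (b). For each of the first $m$ blocks, draw independent candidates from its conditional law. Toss a coin with heads probability $q$ for each candidate, and accept the first with heads. This preserves the law of the samples and uses $1/q$ candidates per block on average.

Declare $\{\pm x\}$ present if the first coin ever tossed for a candidate with partial sum $\pm x$ shows heads. Use fresh coins for pairs never tried. The presence indicators then have the required law, independently of the columns of $I$ and $J$.

A sample is realized unless some accepted $x_j$ has a zero coordinate or was tried earlier up to sign. Restrict to the event that $\pi_j\le aq$ and $\bar\pi_j\le1/(aQ)$. By (C3), its complement has arbitrarily small probability when $a$ is small. On this event:

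- a repeat within the same sample has probability at most $2(m/q)\,aq=2ma$;
- a repeat from an earlier sample has probability at most $2(Knm/q)/(aQ)=O(K\nu/a)$;
- a zero coordinate has probability $O(1/(aR))$.

Choose $a$ small and then $\nu$ small. ∎

When Lemma C.1 is applied several times, we make the couplings conditionally independent given all columns. The couplings of kind (a) do not involve $J$.

**Lemma C.2.** There is $C_2=C_2(k,t)$ with the following property. For each $\delta_1>0$ there is $C$ such that, for every $\omega>0$ and a suitable $\nu$, the following hold with probability at least $1-\omega-o(1)$. There is a regular set $I'\subseteq I$ of size at least $n/2$, chosen independently of the columns of $J$, such that:

- (a) There is a set $\mathcal V$ of at most $N$ moves of size $r$ for which every even move $u$ in $I'$ and every $f$ on $\{0,1\}^N$ satisfy
$$\sum_{z\ \delta_1\text{-interior on }I'}\big(f(z+u)-f(z)\big)^2\le N^C\sum_{v\in\mathcal V}\mathcal E_v(f).$$
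- (b) All but $\rho N$ variables of $J$ have a selected realized route inside $I'$. Each variable of $I'$ lies in at most $C_2N/n$ selected routes.

*Proof.* Take $\gamma=\gamma(\delta_1)$ from Lemma B.1. We will choose a small $a$, then a large $K$, then a small $\nu$.

Draw $Kn$ samples from $U_{\ell_*}(I)$, each with weight $1/K$, and put $Y=K^{-1}\sum uu^{\mathsf T}$. We need three facts.

1. For each $a'>0$ there is $\eta(a')\in(0,a']$, independent of $K$, such that whp $e(W)\le a'|W|$ for all $|W|\le\eta(a')n$, provided $a'K\ge2$. Indeed, the union bound over sets of size $j$ is $(en/j)^j(Cj/(a'n))^{a'Kj}$.
2. For each $a'>0$ and large $K$, whp $|1_W^{\mathsf T}(Y-\mathbb EY)1_{W'}|\le a'n$ for all $W,W'$. This is Hoeffding's inequality with a union bound over $4^n$ pairs.
3. Each $Y_{ii}$ has mean at most $C$ and variance at most $C/K$.

Set $\eta=\eta(\gamma)$ and take $\ell$ from Lemma B.2. Neither depends on $K$, $\nu$ or $\omega$.

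*Choice of $I'$.* Let $W_0$ contain the variables with $|Y_{ii}-\mathbb EY_{ii}|>a$ and all variables of unrealized samples. By fact 3 and Lemma C.1, we can make $|W_0|/n$ arbitrarily small with probability arbitrarily close to one.

Repeatedly add any variable joined to the current set by samples of total weight greater than $a$. If $|W_0|$ variables were added, the resulting set $W$ would have $e(W)>a|W|/(2\ell_*)$, contradicting fact 1. The process therefore stops at size at most $2|W_0|$. Let $I'$ be the complement, which is regular by Lemma A.1. Retain the samples inside $I'$. They are all realized and satisfy (W2).

*Verification of (W1).* On $I'$, the matrix $Y-\mathbb EY$ has bounded absolute row sums and diagonal entries of absolute value at most $a$. For disjoint $W,W'\subseteq I'$ with $|W|\le|W'|$, we have
$$|1_W^{\mathsf T}(Y-\mathbb EY)1_{W'}|\le Ca\sqrt{|W||W'|}.$$
If $|W|\le a^2|W'|$, this follows from the row sums. Otherwise, if $|W\cup W'|\le\eta(a^2)n$, it follows from fact 1 and the bound $|\mathbb EY_{ij}|\le C/n$ for $i\ne j$. In the remaining case it follows from fact 2.

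The Bilu–Linial lemma now bounds the norm of $Y-\mathbb EY$ on $I'$ by $O(a\ln(1/a))$. Removing the samples not contained in $I'$ changes this matrix by at most $\ell_*a$ in norm. For small $a$, Lemma A.4 applied to $g$ extended by zero gives (W1) on $I'$.

*Proof of (a).* Draw $Kn$ further samples from $U_\ell(I)$. By the matrix Hoeffding inequality in dimension $2^n$, the sample average of $M_u^2-M_u$ is whp arbitrarily close in norm to its mean when $K$ is large.

Only an arbitrarily small fraction of these samples are unrealized or meet $I\setminus I'$. For the latter, use Cauchy–Schwarz and the fact that the number of samples through a variable has second moment $O(K^2)$. Discard both kinds.

Apply Lemma B.2 on $I'$, extending $G$ to $\{0,1\}^I$ by fixing the other bits at zero. Its last term is at most
$$\frac C{Kn}\sum_{u\text{ retained}}\mathcal E_u(G)+\frac12\sum_zG(z)^2.$$
Hence $\sum_zG(z)^2\le n^C\sum_u\mathcal E_u(G)$, with the sum over retained samples of both sizes.

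Now fix the bits outside $I'$. Apply this inequality to $f$ minus its mean on each parity class of each $\delta_1$-interior feasible set. An even move stays within such a class, so summing and using (C1) proves (a). The chains contain $O(Kn)\le N$ moves when $\nu$ is small.

*Proof of (b).* Split $J$ into at most $2N/(Kn)$ batches of size at most $Kn$, and apply Lemma C.1 to each. Within a batch, the number of routes through a given variable is binomial with mean at most $CK$. Discard the routes through variables where this number exceeds $2CK$. By Chebyshev's inequality, this loses $O(N/K)$ routes in expectation.

Each variable now lies in at most $C_2N/n$ routes. Finally, discard the unrealized routes and the at most $C_2N|I\setminus I'|/n$ routes that leave $I'$. All losses can be made arbitrarily small fractions of $N$. ∎

Let $\Gamma$ be the set of $x\in B_R$ such that an additional variable with column $x$ would have a route inside $I'$ realized with helpers in $H$. This set is symmetric and independent of the columns of $J$. By (b) and the law of large numbers, we may assume $|\Gamma|\ge(1-3\rho)|B_R|$. Put $J_1=\{i\in J:s_i\in\Gamma\}$.

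## Appendix D: Idle qubits

We use the following inequalities [18]. Suppose elements are present independently, and consider a family of sets of elements. Let $m$ be the expected number of sets that are fully present. Let $\Delta$ be the expected number of pairs of distinct overlapping sets that are both fully present. The probability that no set is fully present is at most $e^{-m+\Delta}$ (Janson). It is at least the product, over the sets, of the probability of not being fully present (Harris).

**Lemma D.1.** Let $\Gamma\subseteq B_R$ be symmetric, with density at least $1-3\rho$ for a small $\rho\ge0$. Take a Poisson number of uniform columns with mean $N'\ge N^c$, where $\lambda':=\lambda(N'/N)^{r-1}\le2\ln N$. Call $x$ *missed* if it is not a signed sum of $r-1$ of these columns that lie in $\Gamma$ and are distinct up to sign. Uniformly for $x\ne\pm x'$ in $B_R$,
$$\Pr(x\text{ missed})=e^{-m(x)+o(1)},\qquad\Pr(x,x'\text{ missed})\le e^{-m(x)-m(x')+o(1)},$$
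where
$$m(x)=(1-O(\rho)+o(1))\,\lambda'\prod_{j=1}^t\frac{h(x_j/R)}{h(1)}.$$
If $r\ge4$ and $\lambda'\to\infty$, then whp $0$ is not missed.

*Proof.* Pairs $\{\pm y\}$ are present independently with probability $q\sim2N'/|B_R|=o(1/\ln N)$. The number of ordered $(r-1)$-tuples in $B_R$ with sum $x$ is
$$(1+o(1))\,|B_R|^{r-1}R^{-t}\prod_jh(x_j/R).$$
Restricting to $\Gamma$ removes a fraction $O(\rho)$.

Only $O(Q^{r-3})$ tuples repeat a pair, or have a second sign pattern giving $x$ or $x'$. Their expected contribution is $O(\lambda'/Q)=o(1)$. Multiplying the count by $q^{r-1}/(r-1)!$ gives the expected number $m(x)$ of representing sets.

There are $O(Q^{2r-4-j})$ pairs of representing sets sharing $j$ elements, for $1\le j\le r-2$. Hence $\Delta=O(\lambda'^2/N')=o(1)$, and the two inequalities apply. For $x=0$ and $r\ge4$ the same count holds, with each set counted twice. ∎

Since $h$ is symmetric and unimodal, the product in $m(x)$ is at least $1$.

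**Lemma D.2.** Whp there is no idle qubit if $\lambda\ge(1+\varepsilon)\ln N$, and there is one if $\lambda\le(1-\varepsilon)\ln N$.

*Proof.* Assume $\varepsilon<1$ and take $\Gamma=B_R$. In the first case, the columns other than $s_i$ contain a Poisson sample with $\lambda'=(1+\varepsilon/2)\ln N$, except with exponentially small probability. Thus qubit $i$ is idle with probability $o(1/N)$.

In the second case, reserve $\lfloor N^{1-\varepsilon/4}\rfloor$ variables. Whp the other columns are contained in a Poisson sample of mean $N+N^{2/3}$. Choose a neighborhood of the corners, containing a fixed positive fraction at most $\frac12$ of $B_R$, on which $m(x)\le(1-\varepsilon/2)\ln N$. By Lemma D.1 and Chebyshev's inequality, whp at least
$$cQN^{-1+\varepsilon/2}\ge N^{r-2+\varepsilon/3}$$
of its points are missed.

In expectation, only $O(N^{r-2})$ points are signed sums of fewer than $r-1$ columns, or of $r-1$ columns with two equal up to sign. So whp at least $cQN^{-1+\varepsilon/2}$ points of the neighborhood are not signed sums of at most $r-1$ unreserved columns.

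Whp some reserved column is such a point. Condition on the first one. The other reserved columns are independent, with point probabilities at most $2/|B_R|$. The probability that this variable shares a move of size at most $r$ with any of them is $O(N^{1-\varepsilon/4}N^{r-2}/Q)=o(1)$. Otherwise it is idle. ∎

Return to the setting of Appendix C. Call a variable *attached* if it lies in a move of size $r$ whose other variables are all in $J_1$.

**Lemma D.3.** Let $\lambda\ge\frac23\ln N$, and let $\rho$ be small in terms of $r$ and $t$. Outside an additional event of probability $o(1)$:

- only $o(N)$ variables are unattached;
- no move of size at most $r$ contains two unattached variables;
- $J_1$ contains an odd move of size at most $r$.

*Proof.* Condition on $\Gamma$, on all columns outside $J$, and on the columns of at most $r$ specified variables. Apply Lemma D.1 to a Poisson subsample of the remaining columns of $J$.

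If $\lambda\ge3\ln N$, take $\lambda'=2\ln N$. Then whp every variable is attached.

Otherwise take $\lambda'=0.6\ln N$, so that $m(x)\ge0.55\ln N$. One variable is unattached with probability $O(N^{-0.55})$. Two variables whose columns differ up to sign are both unattached with probability $O(N^{-1.1})$. In expectation there are $O(N^r/Q)=O(N\ln N)$ moves of size at most $r$, and $O(N^2/Q)=O(\ln N)$ pairs of columns equal up to sign. The first two claims follow from Markov's inequality.

For odd $r$, any attached variable of $J_1$ gives the odd move. For even $r$, use the last assertion of Lemma D.1. ∎

## Appendix E: Proof of Theorem III.1

### 1. Proof of part 3

Choose $\rho\le\delta/(20\sqrt t)$ small enough for Lemma D.3. Put $\beta=\rho/C_2$ and $\delta_1=\beta/(4k^2)$. Fix $\omega>0$ and assume the conclusions of Lemmas C.2 and D.3.

Let $\mathcal F_{\rm lin}$ consist of the operators for the following moves:

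- the moves in $\mathcal V$;
- a chain realizing a route for each variable of $J_1$, using the selected route when there is one;
- one attaching move for each attached variable;
- one move of size at most $r$ through each other non-idle variable;
- the odd move of Lemma D.3.

There are at most $CN$ of them.

Fix a $\delta$-interior $b$ and an assignment of the idle bits. Let $f$ be supported on the corresponding feasible strings and have sum zero. Write $\mathcal E=\langle f|L_{\mathcal F_{\rm lin}}|f\rangle$. It suffices to prove $\sum_zf(z)^2\le N^C\mathcal E$, since additional operators from $\mathcal F_r$ preserve the idle bits and only increase the Laplacian.

There are $o(N)$ idle variables. The remaining variables therefore form a regular set on which these strings are $\delta/2$-interior. Lemma B.3 gives
$$\sum_zf(z)^2\le N^C\sum_u\mathcal E_u(f), \tag{E1}$$
where $u$ ranges over moves of bounded size on non-idle variables. Call a string *extreme* if it is not $2\delta_1$-interior on $I'$.

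*Extreme strings.* For a unit vector $\theta$, let $m_\theta(z)$ count the variables $j\in I'$ with $\theta\cdot d_j(z)\ge R/k^2$.

By Eq. (1), every feasible $z$ has at least $\delta N/(2\sqrt t)\ge10\rho N$ variables $i$ with $\theta\cdot d_i(z)\ge\delta R/2$. At least $7\rho N$ of them have selected routes. Such a route compensates for flipping $i$ by $k$ steps $y$, each satisfying
$$\theta\cdot y\le-\frac{\delta R}{2k}+\frac R{k^2}\le-\frac R{k^2}.$$
If no variable of the route is counted by $m_\theta(z)$, this move is applicable and increases $m_\theta$ by exactly $k$.

Suppose $m_\theta(z)\le\beta n-k$. By Lemma C.2(b), at least $6\rho N$ such moves start at $z$. At most $\rho N$ of them end at any given string with $m_\theta\le\beta n$, because all variables of the route are counted there.

Put $S_j=\sum_{m_\theta(z)=j}f(z)^2$. Sum the inequality $f(z)^2\le2f(z')^2+2(f(z)-f(z'))^2$ over these moves $z\to z'$ and use (C1). This gives
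$$S_j\le\tfrac13S_{j+k}+N^C\mathcal E\qquad(j\le\beta n-k).$$
Iterating,
$$\sum_{j\le\beta n/2}S_j\le N^C\mathcal E+e^{-cn}\sum_zf(z)^2.$$

By Eq. (1), every extreme string has $m_\theta\le2\delta_1k^2n=\beta n/2$ for some $\theta$. There are only $O(n^t)$ distinct functions $m_\theta$, since they are determined by the position of $\theta$ relative to at most $2n$ hyperplanes. Hence
$$\sum_{z\text{ extreme}}f(z)^2\le N^C\mathcal E+e^{-cn}\sum_zf(z)^2. \tag{E2}$$

*Other strings.* Let $z$ be non-extreme. By a *short path* we mean a bounded number of steps, each either a move of $\mathcal F_{\rm lin}$ or an even move of bounded size in $I'$. All strings within bounded Hamming distance of $z$ are $\delta_1$-interior on $I'$.

Call a variable $i$ *flippable* if the following holds from each such string. For every bounded set $W\not\ni i$, there is a short path whose net effect is to flip $i$ and some bits of $I'\setminus W$. Every $i\in I'$ is flippable, by Lemma A.3 with an odd number of compensating flips.

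Now suppose $i$ lies in a move $v$ that belongs to $\mathcal F_{\rm lin}$ or is realized by a chain in it. If the other variables of $v$ are flippable, so is $i$. To see this, flip the others as needed to make $v$ or $-v$ applicable, apply it, and restore the others. In each of these flips, protect the rest of $W\cup\operatorname{supp}v$. This shows successively that the variables of $J_1$, the attached variables, and, by Lemma D.3, all non-idle variables are flippable.

The paths just constructed for $I'\cup J_1$ change an even number of bits in total. Preparing the odd move in $J_1$, applying it, and restoring its variables therefore has the net effect of an odd move in $I'$.

Let $u$ be a move in (E1) that is applicable at $z$. Flip its variables outside $I'$ one at a time. The remaining difference from $z+u$ is zero or a move of bounded size in $I'$. If it is odd, correct the parity as just described. At most one even move then completes a short path from $z$ to $z+u$.

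*Combining the bounds.* Terms of (E1) with two extreme endpoints are bounded by (E2), up to a factor $N^C$. For every other term, apply Cauchy–Schwarz along a short path from a non-extreme endpoint. Each step is used by at most $N^C$ paths, because both endpoints are within bounded Hamming distance of it. Lemma C.2(a) bounds the even steps in $I'$. Thus
$$\sum_zf(z)^2\le N^C\mathcal E+N^Ce^{-cn}\sum_zf(z)^2,$$
and the last term can be absorbed on the left.

All exponents were fixed before $\omega$, $K$ and $\nu$. Constant factors depending on these are absorbed in one further power of $N$. The conclusion holds with probability at least $1-\omega-o(1)$ for every $\omega>0$, and hence whp.

### 2. Proof of parts 1 and 2

Part 2 follows from part 3 and Lemma D.2.

For part 1, Lemma D.2 supplies an idle qubit $i$. By Sec. III B there is a feasible string. Flipping $i$ and compensating by Lemma A.3 gives a second feasible string with the opposite value of $z_i$.

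Suppose an operator on at most $r$ qubits has a nonzero entry between two distinct feasible strings. Their difference is then a move of size at most $r$, so they agree at $i$. No family of such operators connects the two strings above, and condition (c) of Definition II.2 fails. ∎
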